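# On the Finite-Budget Optimality of Sequential Elimination for Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-budget best-arm identification by sequential elimination, in which a prescribed number of arms is dropped at each of several prescribed times. Shahrampour, Noshad and Tarokh bounded the error of these algorithms by an exponential with a prefactor of at least $K-1$, where $K$ is the number of arms. Later work sharpened the exponent in the limit of infinite budget. We determine what these algorithms achieve at a finite budget, by bounding their error with the level of a sequential test on a single arm. Consider Gaussian arms whose gaps are at least $d_2\le\dots\le d_K\le 2$, and any target error $\delta\le1/2$. We prove that the least budget of an elimination schedule, the least budget of any adaptive algorithm, and the value of a one-arm stopping problem agree up to a factor $1+O(w^{1/8})$. Here $w$ is the share of the hardest arm in $H=\sum_i d_i^{-2}$. The stopping value is $2H(L+O(\log(2+L)))$, where $L=\log(1/\delta)+(1-\delta)\,\mathrm{Ent}$ and $\mathrm{Ent}$ is the gap entropy. For bounded rewards, we obtain an error bound with no prefactor and an optimal leading constant.

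## I. Introduction

In best-arm identification, a player samples $K$ unknown reward distributions, called arms, and then names the one it believes to have the largest mean. In the fixed-budget version, only $T$ samples are available. The standard algorithms are Successive Rejects [2] and Sequential Halving [3]. Both sample the surviving arms equally and drop the empirically worst ones at times fixed in advance.

Shahrampour, Noshad and Tarokh [1] proved an error bound for an arbitrary elimination schedule. They showed that the schedule should match the shape of the gaps between the means. Their result leaves two questions. Which schedule is best for a given shape? How much does a fixed schedule lose against an algorithm that adapts freely?

Subsequent work has mostly addressed these questions through the error exponent, with $K$ fixed and $T\to\infty$. That limit ignores every factor in front of the exponential, including factors as large as $2^K$. It therefore does not give the budget needed for, say, a five percent error among many arms.

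### A. Our Contribution

We answer both questions to first order, uniformly in the target error, whenever no single arm carries a constant share of the difficulty.

First, we replace the main theorem of [1] by a comparison with sequential testing (Theorem 2). Suppose a schedule keeps slightly more Gaussian arms than would survive a one-sided test that knows the best mean. Then its error is at most the level of that test, plus small terms. There is no union bound over rounds.

Second, we convert any adaptive algorithm into such a test. This shows that sequential elimination attains the minimax budget, including its leading constant (Theorem 4, our main result). We also evaluate that budget. It contains an entropy term that error exponents do not see.

Third, we treat sub-Gaussian rewards, which include the bounded rewards of [1]. We remove the prefactor from the bound of [1] and double the exponent established by its proof, using $1+o(1)$ times the budget (Corollary 5). The resulting constant is optimal for bounded rewards (Theorem 7).

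### B. Related Work

Carpentier and Locatelli [4] showed that Successive Rejects has the optimal worst-case exponent up to a constant. Wang et al. [5] refined its exponent, and Imbens et al. [6] did so for general schedules. Minimax exponents are studied in [8], [9], and no algorithm matches the best static allocation on every instance [10], [11].

The closest work is by Khair and Komiyama [7]. They optimize the schedule for the exponent normalized by $H_1=\sum_i\Delta_i^{-2}$, where the $\Delta_i$ are the gaps. Their schedule is optimal among all algorithms when first $T\to\infty$ and then $K\to\infty$. Their finite-budget bound has prefactor $2^{K-1}-1$. Our results cover general gap profiles and take no limit in $T$.

Avoiding a union bound over arms goes back to median elimination [12]. Hassidim et al. [13] obtained sharp constants for elimination in the PAC setting, and Zhao et al. [14] refined the analysis of Sequential Halving.

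Gap entropy was introduced by Chen and Li [15]. It determines the fixed-confidence sample complexity up to universal constants [16]–[18]. We borrow two ideas from that line of work: dividing the error among gap scales in proportion to their weights, and reading the gap scale from the stopping time.

The one-arm problem below concerns tests of power one [19], [20]. Boundary crossing has been used to analyze confidence-bound and greedy sampling [21], [22]. Our proof of Theorem 2 adapts Tukey's statistically equivalent blocks [23] to non-identical distributions. It also uses the tail ordering known from particle systems with selection and from inverse first-passage problems [24], [25].

### C. Organization

Section II states the problem and reviews the known bounds. Section III gives the main results, and Section IV applies them to the schedules and regimes of [1]. Section V treats bounded rewards, and Section VI concludes. All proofs are in the Appendix (Section VII).

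## II. Preliminaries

**Notation:** We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown. The letter $C$ denotes a positive absolute constant that may change from line to line. Sums over arms run from $2$ to $K$.

### A. Problem Statement

There are $K\ge2$ arms, with i.i.d. rewards that are independent across arms. For the analysis, we order the means as $\mu_1>\mu_2\ge\dots\ge\mu_K$ and put $\Delta_i=\mu_1-\mu_i$. The player does not know this order.

An instance is *Gaussian* if arm $i$ has law $N(\mu_i,1)$. It is *sub-Gaussian* if each centered reward $Y$ satisfies $\mathbb E e^{tY}\le e^{t^2/2}$ for all $t$. Rewards in $[-1,1]$ are sub-Gaussian. The $[0,1]$ rewards of [1] are brought to this scale by $x\mapsto2x-1$, which doubles the gaps. We quote all earlier results on our scale.

A *schedule* consists of integers $0\le n_1<\dots<n_R$ and $K=g_1>\dots>g_{R+1}=1$. Put $n_0=0$ and $b_r=g_r-g_{r+1}$.

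> **General Sequential Elimination [1].** At round $r=1,\dots,R$:
>
> 1. Sample each surviving arm $n_r-n_{r-1}$ more times.
> 2. Discard the $b_r$ surviving arms with the smallest total rewards, breaking ties uniformly at random.
>
> Output the last arm.

We specify the counts $n_r$ directly. We also allow $n_1=0$, in which case the first round discards at random. The budget is $T=n_R+\sum_r b_rn_r$.

A schedule can also be given by a nonincreasing function $g:\{0,\dots,N\}\to[K]$ with $g(N)=1$. Set $g(-1)=K$, hold a round at each $n$ with $g(n)<g(n-1)$, and keep $g(n)$ arms in that round. The budget is then at most $\sum_{n=0}^{N-1}g(n)$.

A *profile* is a vector $d$ with $0<d_2\le\dots\le d_K\le2$. An instance *dominates* $d$ if $\Delta_i\ge d_i$ for all $i\ge2$.

**Problem 1.** *Given a profile $d$ and $\delta\in(0,1/2]$, find the least budget that guarantees error at most $\delta$ on every Gaussian instance dominating $d$.*

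Let $T^\star$ be the answer over all adaptive randomized algorithms, and let $T^{\rm SE}$ be the answer over elimination schedules. In both cases the algorithm may depend on $d$ and $\delta$.

Define
$$H=\sum_i d_i^{-2},\qquad w_i=d_i^{-2}/H,\qquad w=w_2 .$$
Let $k(i)\ge0$ be the integer $k$ with $2^{-k}<d_i\le2^{1-k}$, and put $W_k=\sum_{i:k(i)=k}w_i$. The gap entropy is $\mathrm{Ent}=\sum_kW_k\log(1/W_k)$, with empty groups omitted. Finally, let
$$\Lambda(\eta)=\log(1/\eta)+\mathrm{Ent},\qquad L=\log(1/\delta)+(1-\delta)\,\mathrm{Ent}.$$
Note that $\log2\le L\le\Lambda(\delta)\le2L$.

### B. Previous Performance Guarantees and Our Result

For a schedule and an instance, put
$$\mathcal E=\min_{r\in[R]}\tfrac12\,n_r\Delta_{g_{r+1}+1}^2 .\tag{1}$$
A lower bound on $\mathcal E$ is a lower bound on each ordered gap. Problem 1 thus asks for the best guarantee of the kind given in [1].

The main theorem of [1], as printed in the arXiv version, bounds the error by $R\max_rb_r\cdot e^{-\mathcal E}$. Its proof applies Hoeffding's inequality to a difference of two averages with the constant for one average. It therefore establishes only
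$$\mathbb P(\text{error})\le R\max_rb_r\cdot e^{-\mathcal E/2}.\tag{2}$$
The printed form fails for two Bernoulli arms with means $3/4$ and $1/4$. After $n$ pulls of each, Cramér's theorem gives error $(3/4)^{n+o(n)}$, whereas $e^{-\mathcal E}=e^{-n/2}$. In both forms the prefactor is at least $\sum_rb_r=K-1$.

**Table I.** Guarantees for sequential elimination.

| Work | Error bound | Optimality among all algorithms |
|---|---|---|
| [1], any schedule | $R\max_rb_r\cdot e^{-\mathcal E/2}$ | not addressed |
| [5], [6] | refined exponent, up to a factor $e^{o(T)}$ at fixed $K$ | no matching bound |
| [7], one schedule | $(2^{K-1}-1)e^{-(T-K)/(D_KH_1)}$, with $D_K\sim2\log K$ | $H_1$-normalized exponent, as $T\to\infty$ and then $K\to\infty$ |
| This paper | $e^{-\mathcal E}$ after adjusting the schedule (Corollary 5) | budget within $1+O(w^{1/8})$, for every profile and every $\delta\le1/2$ |

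## III. Sequential Elimination and One-Arm Tests

Let $\mathbb P_a$ be the law of an i.i.d. $N(-a,1)$ sequence together with an independent random seed. Let $S_n$ be the sum of the first $n$ terms.

A *test* is a stopping time $\tau\in\{0,1,\dots,\infty\}$ that may use the seed. Its *level* is $\mathbb P_0(\tau<\infty)$. One may think of $\tau$ as the time at which a player who knows $\mu_1$ abandons an arm with gap $a$. Define
$$V=\inf\Big\{\sum_i\mathbb E_{d_i}\tau\ :\ \mathbb P_0(\tau<\infty)\le\delta\Big\}.\tag{3}$$

Our first theorem shows that elimination can imitate a test without knowing $\mu_1$. For $\epsilon,\eta\in(0,1/2]$, put
$$J=\Big\lceil\frac{2\log(4/(\epsilon\eta))}{\log(1+\epsilon)}\Big\rceil,\qquad M=\frac J\epsilon\log\frac{2J}\eta\le\frac C{\epsilon^2}\log^2\frac1{\epsilon\eta}.\tag{4}$$

**Theorem 2.** *Let $\tau$ be a test. Let $c_n\in(-\infty,\infty]$, with $c_0=\infty$, be such that $S_n>-c_n$ on $\{\tau>n\}$. Suppose that a schedule satisfies, for every $r<R$,*
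$$g_{r+1}\ge1+M+\sum_i\Big[(1+\epsilon)^2\,\mathbb P_{d_i}(\tau>n_r)+\epsilon\sqrt{\mathbb P_{d_i}(S_{n_r}>-c_{n_r})}\Big].\tag{5}$$
*Then, on every Gaussian instance dominating $d$,*
$$\mathbb P(\text{error})\le\mathbb P_0(\tau<\infty)+\eta+\sum_ie^{-n_R\Delta_i^2/4}.$$

The number $M$ of spare arms depends on neither $K$ nor $R$. The last sum pays only for the final round.

The next proposition gives an explicit budget and requires only sub-Gaussian rewards. As in [1], one schedule serves all instances, and its error falls exponentially as the gaps grow.

**Proposition 3.** *For every profile $d$ and every $\delta\le1/2$, there is a schedule with budget at most*
$$2H\Lambda(\delta)\big(1+C\Lambda(\delta)^{-1/2}+Cw^{1/4}\big)$$
*whose error is at most $\delta^{s^2}$ on every sub-Gaussian instance with $s:=\min_i\Delta_i/d_i\ge1$.*

Our main result combines these two upper bounds with a lower bound for all algorithms.

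**Theorem 4.** *For every $K\ge2$, every profile $d$, and every $\delta\in(0,1/2]$,*
$$(1-Cw^{1/8})\,V\ \le\ T^\star\ \le\ T^{\rm SE}\ \le\ (1+Cw^{1/8})\,V,\tag{6}$$
$$|V-2HL|\le CH\log(2+L).\tag{7}$$
*If $\delta\le1/4$, then also $HL/C\le T^\star\le T^{\rm SE}\le CHL$, whatever the value of $w$.*

Thus $T^{\rm SE}/T^\star\to1$ as $w\to0$, whether $\delta$ is fixed or tends to zero at any speed. Adaptive round lengths, unequal sampling and the recall of discarded arms give no first-order gain in the minimax budget.

Some condition on $w$ is needed for $T^\star\sim V$. With two arms, the optimal exponent is $\Delta_2^2/8$ [26], which corresponds to a budget of about $4V$.

The factor $1-\delta$ in $L$ has a simple origin. When the entropy is large, it is optimal to first order to spend almost all of the permitted error on discarding arms unseen.

## IV. Performance in Several Sub-optimality Regimes

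We first state the improvement in the terms of [1].

**Corollary 5.** *Take any schedule with budget $T$, define $\mathcal E$ from it by (1), and let $1\le\ell\le2n_1$. There is another schedule, with budget at most*
$$T\Big(1+\frac{C\log\log(2K)}\ell\Big)\Big(1+\frac C{\sqrt\ell}+C\Big(\frac{n_R}T\Big)^{1/4}\Big),$$
*whose error is at most $e^{-\mathcal E}$ on every sub-Gaussian instance with $\mathcal E\ge\ell$.*

The bound of [1], in either form, is below one only if $\mathcal E>\log(K-1)$. For bounded rewards we have $\mathcal E\le2n_1$. Hence, for $K\ge4$, the choice $\ell=\log(K-1)$ covers every instance on which that bound is informative.

With this choice the new budget is always at most $CT$. It is $(1+o(1))T$ when $n_R/T\to0$, since this forces $K\to\infty$. Compared with (2), the prefactor has disappeared and the exponent has doubled.

Next, we consider the complexity measures $H(p)=\max_{i\ge2}i^p/\Delta_i^2$ of [1]. The instances with $H(p)\le h$ are exactly those dominating $d_i=\sqrt{i^p/h}$. Let $C_p=2^{-p}+\sum_ii^{-p}$. For the nonlinear schedule of [1], the bound (2) certifies error $\delta$ with budget $K+4hC_p\log((K-1)/\delta)$. The optimal budgets are as follows.

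**Corollary 6.** *Fix $p>0$ and let $d_i=\sqrt{i^p/h}$. As $K\to\infty$, uniformly in $h\ge K^p/4$ and $\delta\le1/4$, both $T^\star$ and $T^{\rm SE}$ are given by Table II.*

**Table II.** The minimax budget for the class $H(p)\le h$.

| Regime | Budget |
|---|---|
| $0<p<1$ | $(2+o(1))\,hC_p\big[\log\frac1\delta+O_p(\log\log\frac1\delta)\big]$ |
| $p=1$ | $(2+o(1))\,h\log K\,\big[\log\frac1\delta+(1-\delta)\log\log K\big]$ |
| $p>1$ | $\Theta_p\big(h\log\frac1\delta\big)$ |

The term $\log(K-1)$ contributed by the prefactor is therefore unnecessary for $p\ne1$. For $p=1$, the case of Successive Rejects, its correct replacement is $(1-\delta)\log\log K$.

## V. Bounded Rewards

Theorem 4 concerns Gaussian arms. When the error and the gaps are small, the same formula is also exact in the reward model of [1].

**Theorem 7.** *In Problem 1, replace Gaussian instances by instances with rewards in $[-1,1]$. As $\max\{w,\delta,d_K\}\to0$, the least budget is*
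$$(2+o(1))\,H\big(\log(1/\delta)+\mathrm{Ent}\big),$$
*both for elimination schedules and for arbitrary algorithms.*

No relation among the speeds of $w$, $\delta$ and $d_K$ is assumed.

## VI. Conclusion

We reduced the design of elimination schedules to a stopping problem for one arm, and we showed that the same problem limits every adaptive algorithm. This identifies the minimax budget to first order at every error level up to $1/2$, provided that $w\to0$.

When $w$ stays bounded below, as it does for $p>1$, we determine the budget only up to a constant factor. For bounded rewards, our sharp result requires small error and small gaps. We have not optimized the exponent $1/8$ or the absolute constants, and we have not evaluated the schedules numerically.

## VII. Appendix

We use three standard facts.

**Fact 1** (Ville's inequality for exponential supermartingales).

(a) If $S_n$ is a random walk with centered sub-Gaussian increments and $t,x>0$, then $\mathbb P(\exists n:S_n\le-x/t-nt/2)\le e^{-x}$.

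(b) If $N_m$ are the partial sums of independent indicators, $0<\epsilon\le1$ and $y>0$, then $\mathbb P(\exists m:N_m\ge(1+\epsilon)\mathbb EN_m+y)\le e^{-\epsilon y}$.

**Fact 2** (Maximal inequality for averages). If $Y_1,Y_2,\dots$ are i.i.d. and nonnegative, then $\mathbb P(\exists m:Y_1+\dots+Y_m>my)\le\mathbb EY_1/y$ for $y>0$.

**Fact 3** (Wald's identity and Lorden's inequality [27]). Consider a random walk with i.i.d. increments $Y$ of mean $\alpha>0$. The expected time until it exceeds $b\ge0$ is at most $b/\alpha+\mathbb EY^2/\alpha^2$.

The first lemma constructs a boundary adapted to the profile. For $\eta\in(0,1/2]$, define
$$\ell_i=\log\frac1{\eta W_{k(i)}},\qquad \nu_i=\frac{2}{d_i^2}\big(\ell_i+\log(1+\ell_i)+2\big),\qquad p_i(n)=\exp\Big(-\frac{d_i^2(n-\nu_i)_+^2}{8n}\Big),$$
with $p_i(0)=1$. Each $p_i$ is nonincreasing. Also, $\ell_i\ge\log2$ and $\sum_iw_i\ell_i=\Lambda(\eta)$.

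**Lemma 8.** *There are numbers $c_n>0$, with $c_0=\infty$, such that the following hold. In (a)–(c), $s\ge1$ and $S_n$ is any random walk with i.i.d. sub-Gaussian increments of mean $-a$.*

*(a) If $a=0$, then $\mathbb P(\exists n:S_n\le-sc_n)\le\eta^{s^2}$.*

*(b) If $a\ge sd_i$, then $\mathbb P(S_n>-sc_n)\le p_i(n)^{s^2}$.*

*(c) If $a=d_i$, then $\rho_\eta:=\inf\{n:S_n\le-c_n\}$ has mean at most $\nu_i+8d_i^{-2}$.*

*(d) For $\lambda\ge1$,*
$$\sum_i\sum_{n\ge0}\min\{1,e^\lambda\sqrt{p_i(n)}\}\le2H\Lambda(\eta)+CH\big(\sqrt{\lambda\Lambda(\eta)}+\lambda\big).$$

*(e) The integer $N_\eta=\lceil4d_2^{-2}\log(e/(w\eta))\rceil$ satisfies $\sum_ie^{-N_\eta d_i^2/4}\le\eta$.*

*Proof.* Consider a nonempty group $k$, and let $\ell$ be the common value of $\ell_i$ on it. Put $m=\lceil\ell\rceil$ and $x=\ell+\log m$. Form the $m$ pairs $(t,x)$ with $t=2^{-k}(1+j/m)$, $0\le j<m$. Over the pairs of all groups, $\sum e^{-x}=\eta$. For $n\ge1$, let $c_n$ be the minimum of $x/t+nt/2$ over all pairs.

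For (a), apply Fact 1(a) to each pair $(st,s^2x)$ and use $\sum e^{-s^2x}\le(\sum e^{-x})^{s^2}$.

For (b) and (c), choose a pair of group $k(i)$ with $t\le d_i\le t(1+1/m)$. Put $\alpha=d_i-t/2\ge d_i/2$. Then
$$2t\alpha=d_i^2-(d_i-t)^2\ge d_i^2\,\frac m{m+1}.$$
Since $x/m\le2$ and $m\le1+\ell$, this gives $x/(t\alpha)\le\nu_i$. Hence $nd_i-c_n\ge\alpha(n-\nu_i)$ for $n\ge1$, and the sub-Gaussian tail bound gives (b). Fact 3, applied to $-S_n-nt/2$ with $b=x/t$, gives $\mathbb E\rho_\eta\le\nu_i+1+\alpha^{-2}$. This proves (c), because $d_i\le2$.

For (d), let $\xi$ be a standard exponential variable and put $z=\lambda+\xi$. The summand equals $\mathbb P(\sqrt{p_i(n)}\ge e^{-z})$. Solving a quadratic inequality shows that this event implies
$$n\le\nu_i+4\sqrt{z\nu_i}/d_i+16z/d_i^2 .$$
We have $\mathbb Ez\le2\lambda$ and $\nu_i\le2d_i^{-2}(\ell_i+C\sqrt{\ell_i})$. The sum over $n$ is therefore at most $d_i^{-2}(2\ell_i+C\sqrt{\lambda\ell_i}+C\lambda)$. Now sum over $i$ and apply Jensen's inequality with weights $w_i$.

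For (e), use $e^{-xy}\le e^{-x}/y$ for $x,y\ge1$, with $x=\log(e/(w\eta))$ and $y=d_i^2/d_2^2$. The sum is at most $e^{-x}/w\le\eta$. ∎

We record three consequences. They follow from (c), Jensen's inequality, $W_{k(i)}\ge w_i$, and the monotonicity of $u\log(e/(u\eta))$ on $(0,1]$:
$$\sum_i\mathbb E_{d_i}\rho_\eta\le2H\big(\Lambda(\eta)+\log(1+\Lambda(\eta))+6\big),\tag{8}$$
$$\max_i\mathbb E_{d_i}\rho_\eta\le CHw\log\frac e{w\eta},\qquad N_\eta\le CHw\log\frac e{w\eta}.\tag{9}$$

The second lemma counts uniform variables below a monotone sequence, which may be chosen after the variables are seen.

**Lemma 9.** *Let $U_1,U_2,\dots$ be i.i.d. uniform on $(0,1)$, and let $M$ be as in (4). With probability at least $1-\eta$, every finite sequence $1\ge q_1\ge q_2\ge\dots\ge0$ satisfies*
$$\#\{i:U_i<q_i\}\le M+\sum_{i\ge1}\big[(1+\epsilon)^2q_i+\epsilon\sqrt{q_i}\big].$$

*Proof.* Put $v_j=(1+\epsilon)^{-j}$, so that $v_J\le(\epsilon\eta/4)^2$.

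We first count the indices with $U_i\le v_J$. The variables $Y_i=U_i^{-1/2}\mathbf 1\{U_i\le v_J\}$ have mean $2\sqrt{v_J}\le\epsilon\eta/2$. By Fact 2, with probability at least $1-\eta/2$, all partial sums of $Y_i-\epsilon$ are nonpositive. Since $\sqrt{q_i}$ is nonincreasing, summation by parts gives
$$\#\{i:U_i<q_i,\ U_i\le v_J\}\le\sum_{i\ge1}\sqrt{q_i}\,Y_i\le\epsilon\sum_{i\ge1}\sqrt{q_i}.$$

For the remaining indices, apply Fact 1(b) to each $j\in[J]$. With probability at least $1-\eta/2$, for all $j\in[J]$ and all $m$,
$$\#\{i\le m:v_j<U_i\le v_{j-1}\}\le(1+\epsilon)\,m\,(v_{j-1}-v_j)+M/J .$$
If $v_j<U_i<q_i$, then $i\le m_j:=\#\{i':q_{i'}>v_j\}$. Take $m=m_j$ and sum over $j$. The claim follows because
$$\sum_{j\in[J]}m_j(v_{j-1}-v_j)=\sum_{i\ge1}\ \sum_{j\in[J]:\,v_j<q_i}(v_{j-1}-v_j)\le(1+\epsilon)\sum_{i\ge1}q_i .$$
∎

### Proof of Theorem 2

Draw all reward sequences in advance. For $n\ge1$, let the *score* $X_i(n)$ be the sum of the first $n$ rewards of arm $i$, minus $n\mu_1$. Let the $X_i(0)$ be independent standard normal variables, used to break ties if $n_1=0$. Scores are almost surely distinct.

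Likewise, under $\mathbb P_a$, let $X(n)=S_n$ for $n\ge1$ and add an independent standard normal $X(0)$ to the seed. The score path of arm $i$ then has law $\mathbb P_{\Delta_i}$. Put $Q=\sum_i\mathbb P_{d_i}$.

Arm 1 is lost in round $R$ only if $X_i(n_R)\ge X_1(n_R)$ for some $i\ge2$. This has probability at most $\sum_ie^{-n_R\Delta_i^2/4}$. It remains to treat the earlier rounds, so assume $R\ge2$.

**Step 1: A boundary independent of the best arm.** Run rounds $1,\dots,R-1$ on arms $2,\dots,K$ alone, still discarding $b_r$ arms in round $r$. Let $B_r$ be the largest score discarded in round $r$, and define the set of paths
$$A_r=\{X:X(n_j)>B_j\text{ for all }j\le r\}.$$
If the path of arm 1 lies in $A_{R-1}$, then by induction the real run discards the same arms as this auxiliary run. That path is independent of the auxiliary run. Hence arm 1 reaches round $R$ with probability at least $\mathbb E[\mathbb P_0(A_{R-1})]$.

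**Step 2: The mass above the boundary.** Reveal the auxiliary run one discard at a time, lowest score first within each round. Show only the identity and the score of the discarded arm. At any stage, let $A$ be the set of paths that exceed every revealed score at its corresponding time.

Given the revealed history, the paths of the survivors are independent, with laws $\mathbb P_{\Delta_i}(\cdot\mid A)$. Indeed, revealing that a certain arm has the lowest score $y$ at time $n$ conditions each other survivor on $X(n)>y$.

We can generate a history with the same law from i.i.d. uniform variables $U_2,\dots,U_K$. For a discard at time $n$, give each survivor the score $y_i$ that solves
$$\mathbb P_{\Delta_i}(A,\ X(n)>y_i)=U_i ,$$
and discard the lowest. We claim that, given the revealed history, the survivors' $U_i$ are independent and uniform on $(0,\mathbb P_{\Delta_i}(A))$.

Suppose the claim holds before a discard. Then the $y_i$ are well defined and independent, and $y_i$ has the law of $X(n)$ under $\mathbb P_{\Delta_i}(\cdot\mid A)$. Moreover, $y_i>y$ is equivalent to $U_i<\mathbb P_{\Delta_i}(A,X(n)>y)$. So the claim holds after the discard, and the two histories have the same transition laws.

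In this representation, each of the $g_{r+1}-1$ survivors of round $r$ satisfies $U_i<\mathbb P_{\Delta_i}(A_r)$. Since $A_r$ is an increasing set of paths, $\mathbb P_a(A_r)$ is nonincreasing in $a$. Thus Lemma 9 applies to the sequence $\mathbb P_{\Delta_i}(A_r)$, and $\mathbb P_{\Delta_i}(A_r)\le\mathbb P_{d_i}(A_r)$. With probability at least $1-\eta$, for all $r<R$,
$$g_{r+1}-1\le M+(1+\epsilon)^2Q(A_r)+\epsilon\sum_i\sqrt{\mathbb P_{d_i}(A_r)}.$$
If $B_r\ge-c_{n_r}$, then $A_r\subseteq\{S_{n_r}>-c_{n_r}\}$. Comparing with (5), we obtain on this event
$$Q(A_r)\ge Q(\tau>n_r)\quad\text{for every }r<R\text{ with }B_r\ge-c_{n_r}.\tag{10}$$

**Step 3: Comparison with the test.** Fix numbers $B_1,\dots,B_{R-1}$ satisfying (10). We prove by induction on $r$ that
$$Q(A_r,\ X(n_r)>y)\ge Q(\tau>n_r,\ X(n_r)>y)\quad\text{for all }y\in[-\infty,\infty).\tag{11}$$
By integration over level sets, (11) implies
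$$\int_{A_r}\psi(X(n_r))\,dQ\ge\int_{\{\tau>n_r\}}\psi(X(n_r))\,dQ\tag{12}$$
for every continuous, nonnegative, nondecreasing $\psi$.

Let $A_0$ be the whole space. We first show that
$$Q(A_{r-1},\ X(n_r)>y)\ge Q(\tau>n_r,\ X(n_r)>y)\quad\text{for all }y.\tag{13}$$
This is immediate for $r=1$. For $r\ge2$, condition the normalized mixture $Q$ on the seed and the first $n_{r-1}$ observations. If $n_{r-1}=0$, the conditional probability of $X(n_r)>y$ is constant. Otherwise it equals $\psi(X(n_{r-1}))$, where
$$\psi(x)=\sum_i\pi_i(x)G_i(x),\qquad G_i(x)=\mathbb P_{d_i}(x+S_{n_r-n_{r-1}}>y),$$
and $\pi(x)$ is the probability vector proportional to $e^{-d_ix-n_{r-1}d_i^2/2}$.

The quantity $G_i(x)$ is nondecreasing in $x$ and nonincreasing in $d_i$. Therefore
$$\psi'=\sum_i\pi_iG_i'-\mathrm{Cov}_\pi(d_i,G_i)\ge0 .$$
Now (12) for round $r-1$, together with $\{\tau>n_r\}\subseteq\{\tau>n_{r-1}\}$, proves (13).

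For $y\ge B_r$, inequalities (11) and (13) coincide. For $y<B_r$, the left side of (11) is $Q(A_r)$, so it suffices to show $Q(A_r)\ge Q(\tau>n_r)$. If $B_r\ge-c_{n_r}$, this is (10). Otherwise $X(n_r)>B_r$ on $\{\tau>n_r\}$, and it follows from (13) with $y=B_r$. The induction is complete.

Finally, put $n=n_{R-1}$. On events determined by the seed and the first $n$ observations,
$$\frac{d\mathbb P_0}{dQ}=\Big(\sum_ie^{-d_iS_n-nd_i^2/2}\Big)^{-1}.$$
This is a nondecreasing function of $X(n)$, and it is constant if $n=0$. By (12), $\mathbb P_0(A_{R-1})\ge\mathbb P_0(\tau>n)\ge1-\mathbb P_0(\tau<\infty)$. Since (10) holds with probability at least $1-\eta$, Step 1 completes the proof. ∎

### Proof of Proposition 3

Write $\Lambda=\Lambda(\delta)$, and apply Lemma 8 with $\eta=\delta/3$. Set
$$\epsilon=w^{1/4},\qquad\lambda=1+\epsilon^2\Lambda,\qquad D=\frac1\lambda\log\frac2{\epsilon\eta},\qquad N=N_\eta .$$
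Let $\phi_i(n)=\min\{1,e^\lambda\sqrt{p_i(n)}\}$ and $\Phi(n)=\sum_i\phi_i(n)$. Use the schedule
$$g(n)=\min\big\{K,\ \lceil(1+\epsilon)(\Phi(n)+D)\rceil\big\}\quad(n<N),\qquad g(N)=1 .$$
Note that $g(0)=K$. Define the scores $X_i(n)$ as in the previous proof, and let $Z_n=\#\{i\ge2:X_i(n)>-sc_n\}$. An error requires one of three events:

1. $X_1(n)\le-sc_n$ for some $n\ge1$.
2. $X_i(N)\ge X_1(N)$ for some $i\ge2$.
3. $Z_n\ge g(n)$ at some round $n<N$.

By Lemma 8(a), the first event has probability at most $\eta^{s^2}$. By Lemma 8(e), the second has probability at most $\sum_ie^{-s^2Nd_i^2/4}\le\eta^{s^2}$.

For the third, $Z_n$ is a sum of independent indicators. By Lemma 8(b), the log moment generating function of the $i$th indicator at $\lambda s^2$ is at most
$$\min\{\lambda s^2,(e^\lambda p_i(n))^{s^2}\}\le\lambda s^2\phi_i(n).$$
At a round we have $g(n)<K$, so $g(n)-\Phi(n)\ge D+\epsilon g(n)/2$. Distinct rounds have distinct values of $g(n)$. By Chernoff's bound, the third event has probability at most
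$$\sum_{j\ge1}e^{-\lambda s^2(D+\epsilon j/2)}\le\Big(\frac2\epsilon e^{-\lambda D}\Big)^{s^2}=\eta^{s^2}.$$
The total is at most $3\eta^{s^2}\le\delta^{s^2}$.

The budget is at most $(1+\epsilon)\sum_n\Phi(n)+(2D+1)N$. Lemma 8(d) gives
$$\sum_n\Phi(n)\le2H\Lambda+CH(\sqrt\Lambda+\epsilon\Lambda).$$
Also $D\le\log(6/\epsilon)+\epsilon^{-2}\le Cw^{-1/2}$, and (9) gives $N\le CH\Lambda w\log(e/w)$. Hence $(2D+1)N\le CH\Lambda w^{1/4}$, and the stated budget follows. ∎

### Proof of Theorem 4

**Step 1: Upper bound on $V$.** Let $\theta=1/(2+\mathrm{Ent})$. With probability $(1-\theta)\delta$, stop at time $0$. Otherwise use $\rho_{\theta\delta}$. This test has level at most $\delta$. We have
$$\Lambda(\theta\delta)=\log(1/\delta)+\mathrm{Ent}+\log(2+\mathrm{Ent}),\qquad(1-\delta+\theta\delta)\,\mathrm{Ent}\le(1-\delta)\,\mathrm{Ent}+1 .$$
Thus (8) gives $V\le2HL+CH\log(2+L)$.

**Step 2: Lower bound on $V$.** Let $\tau$ have level at most $\delta$ and finite cost in (3). Put $v_i=d_i^2\,\mathbb E_{d_i}\tau/2$ and $v=\sum_iw_iv_i$, so that the cost is $2Hv$.

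For a bounded function $f$ of $\tau$, a change of measure gives
$$\mathbb E_0[e^f;\tau<\infty]=\mathbb E_{d_i}\exp\big(f+d_iS_\tau+d_i^2\tau/2\big).$$
Jensen's inequality and Wald's identity then yield
$$v_i\ge\mathbb E_{d_i}f-\log\mathbb E_0[e^f;\tau<\infty].\tag{14}$$
Taking $f=0$ shows that $v\ge\log(1/\delta)\ge\log2$.

Let $Z=\lfloor\log_4\tau\rfloor$, with $Z=-\infty$ if $\tau=0$. For each nonempty group $k$, define
$$f_k=\log\Big(1+\frac{2^{-|Z-k|}}{3W_k}\Big).$$
Then $\sum_kW_ke^{f_k}\le2$. Apply (14) with $f=f_{k(i)}$ and average with weights $w_i$. By concavity of the logarithm,
$$v\ge\log\frac1{2\delta}+\sum_iw_i\,\mathbb E_{d_i}f_{k(i)}.\tag{15}$$

Put $m=\lceil\log_2(1+\mathrm{Ent})\rceil$, and write $k=k(i)$. Since $f_k\ge0$,
$$f_k\ge\mathbf 1\{Z\ge k-m\}\log\frac1{W_k}-\log3-\big(m+(Z-k)_+\big)\log2 .$$
The event $\{Z<k-m\}=\{\tau<4^{k-m}\}$ depends on the seed and at most $4^{k-m}$ observations. Pinsker's inequality gives
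$$\mathbb P_{d_i}(Z<k-m)\le\delta+\tfrac12d_i2^{k-m}\le\delta+2^{-m}.$$
Also, $(Z-k)_+\log2\le\frac12\log(1+d_i^2\tau)$. Substituting into (15) and using Jensen's inequality again, we get
$$v+\tfrac12\log(1+2v)\ge L-\log(1+\mathrm{Ent})-C .$$
If $v<L$, this gives $v\ge L-C\log(2+L)$. Together with Step 1, it proves (7). Since $v\ge\log2$, we also have
$$HL/C\le V\le CHL .\tag{16}$$

**Step 3: Upper bound on $T^{\rm SE}$.** Proposition 3 and (16) give $T^{\rm SE}\le CHL\le CV$. This proves the upper bound in (6) for $w>4^{-6}$, so assume $w\le4^{-6}$.

*Case 1: $\log(1/\delta)\ge w^{-1/4}$.* Here $L\ge w^{-1/4}$, $\delta\le w^{1/4}$, and $\Lambda(\delta)\le(1+2\delta)L$. Proposition 3 gives $T^{\rm SE}\le2HL(1+Cw^{1/8})$. By (7) and (16), $2HL\le(1+Cw^{1/8})V$.

*Case 2: $\log(1/\delta)<w^{-1/4}$.* Put $\epsilon=w^{1/6}\le1/4$, $\eta=\epsilon\delta$ and $N=N_\eta$. Choose a test $\tau_0$ with level at most $\delta$ and cost at most $(1+\epsilon)V$. Using an independent coin, let $\tau=\rho_\eta$ with probability $3\epsilon$, and let $\tau=\min\{\tau_0,\rho_\eta\}$ otherwise.

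The level of $\tau$ is at most $(1-3\epsilon)\delta+\eta=\delta-2\eta$. Moreover, $S_n>-c_n$ on $\{\tau>n\}$, with $c_n$ from Lemma 8. Define $g(N)=1$ and, for $n<N$,
$$g(n)=\min\Big\{K,\ \Big\lceil1+M+\sum_i\big[(1+\epsilon)^2\mathbb P_{d_i}(\tau>n)+\epsilon\sqrt{p_i(n)}\big]\Big\rceil\Big\}.$$
The last round is at $N$, and Lemma 8(b) shows that all earlier rounds satisfy (5). By Theorem 2 and Lemma 8(e), the error is at most $\delta$.

By (8) and Lemma 8(d) with $\lambda=1$, the budget is at most
$$(1+\epsilon)^3V+C\epsilon H\Lambda(\eta)+(M+2)N .$$
Here $\Lambda(\eta)\le CL\log(e/w)$, and (9) gives $N\le CHLw\log(e/w)$. By (4), $M\le Cw^{-1/3}w^{-1/2}$. Using (16), the budget is at most
$$\big(1+Cw^{1/6}\log(e/w)\big)V\le(1+Cw^{1/8})V .$$

**Step 4: From an algorithm to a test.** Let $\mathcal A$ be any algorithm that meets the guarantee of Problem 1 with budget $T$. Fix $\epsilon\in(0,1/4]$, and put $\eta=\epsilon\delta$ and $m=\lceil4\epsilon^{-1}\log(1/\epsilon)\rceil$.

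Let $\pi$ be the distribution that assigns mass $(1-\epsilon)/K$ to $d_j$ for each index $j$ with $m+2\le j\le K$, and its remaining mass to $d_K$. Call $K-1$ independent draws from $\pi$ *admissible* if, sorted increasingly and indexed by $2,\dots,K$, they dominate $d$.

Admissibility fails only if, for some $j$, at least $j-1$ draws are strictly below $d_j$. This is impossible for $j\le m+2$. For larger $j$, the expected number of such draws is at most $(1-\epsilon)(j-m-2)$. By Fact 1(b), the probability of failure is at most
$$\sum_{j>m+2}e^{-\epsilon m-\epsilon^3(j-m-2)}\le\epsilon^{-3}e^{-\epsilon m}\le\epsilon .$$

We now build a test $\tau_1$. Its seed supplies a uniform index $I\in[K]$. It also supplies simulated rewards for the other $K-1$ arms, whose means are the negatives of independent draws from $\pi$. The observations of the test serve as the rewards of arm $I$. The test has two stages.

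1. Skip this stage if the draws are inadmissible, or if an independent coin with probability $2\epsilon$ of heads lands heads. Otherwise run $\mathcal A$, and stop if its output is not $I$.
2. If the test has not stopped, apply $\rho_\eta$ to the unused observations.

Whether this procedure stops after exactly $n$ observations depends only on those observations and the seed. So $\tau_1$ is a test. Let $\tau=\min\{\tau_1,\rho_\eta\}$, where this copy of $\rho_\eta$ reads the sequence from its start.

Under $\mathbb P_0$, admissible draws produce an instance that dominates $d$ and has best arm $I$. The level of $\tau$ is therefore at most $(1-2\epsilon)\delta+2\eta=\delta$.

To bound the cost, imagine that $\mathcal A$ is run regardless of the coin and of admissibility. Under $\mathbb P_a$, let $u(a)$ be the expected number of pulls of arm $I$, and let $q(a)$ be the probability that the output is $I$. The unused observations are independent of the first stage, so
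$$\mathbb E_a\tau_1\le u(a)+\big(3\epsilon+q(a)\big)\mathbb E_a\rho_\eta .$$

If $a$ is also drawn from $\pi$, then all $K$ means are i.i.d., and $I$ is independent of the run. Hence $\int u\,d\pi\le T/K$ and $\int q\,d\pi=1/K$. It follows that
$$\sum_{j\ge m+2}u(d_j)\le\frac T{1-\epsilon},\qquad\sum_{j\ge m+2}q(d_j)\le2 .$$
Use $\tau\le\tau_1$ for $j\ge m+2$ and $\tau\le\rho_\eta$ for the other indices. This gives
$$V\le\frac T{1-\epsilon}+3\epsilon\sum_j\mathbb E_{d_j}\rho_\eta+(m+2)\max_j\mathbb E_{d_j}\rho_\eta .$$
By (8) and (9),
$$V\le\frac T{1-\epsilon}+C\epsilon\log(1/\epsilon)\,HL+\frac{C\log(1/\epsilon)}\epsilon\,Hw\log\frac e{w\epsilon\delta}.\tag{17}$$
For $w\le4^{-6}$, take $\epsilon=w^{1/6}$. The last two terms are then at most $Cw^{1/8}HL$, and (16) gives the lower bound in (6). For $w>4^{-6}$, that bound is trivial once $C$ is large enough.

**Step 5: Constant-factor optimality.** Let $\delta\le1/4$. The upper bound $T^{\rm SE}\le CHL$ was shown in Step 3. If $w$ is below a small absolute constant, the lower bound follows from (6) and (16).

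Otherwise, take $\epsilon$ in (17) to be a small absolute constant. Using (16) and $Hw=d_2^{-2}$, we obtain
$$HL\le CT+Cd_2^{-2}\log(1/\delta).$$
Consider an instance with gaps exactly $d$, and the instance obtained by exchanging its two best arms. The relative entropy between the two laws of the run is at most $Td_2^2/2$. Data processing, applied to the output, gives
$$Td_2^2/2\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\tfrac14\log(1/\delta).$$
Therefore $HL\le CT$. ∎

### Proof of Corollary 5

We first bound the entropy of any profile. Since $H\ge d_2^{-2}$, we have $W_k\le4K\cdot4^{k-k(2)}$. Under the distribution $(W_k)$, the nonnegative integer $k(2)-k$ thus has mean at most $\log_4K+C$. A nonnegative integer variable with mean $x$ has entropy at most $1+\log(1+x)$. Hence
$$\mathrm{Ent}\le\log\log(2K)+C.\tag{18}$$

Now put $\delta=e^{-\ell}$, and let $d_i^2=2\ell/n_r$ for $g_{r+1}<i\le g_r$. This is a profile because $\ell\le2n_1$. It satisfies
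$$2H\ell=T-n_R,\qquad w=\frac{n_R}{T-n_R}\le\frac{2n_R}T,\qquad\min_i\frac{\Delta_i^2}{d_i^2}=\frac{\mathcal E}\ell .$$
Proposition 3 gives error at most $\delta^{\mathcal E/\ell}=e^{-\mathcal E}$ when $\mathcal E\ge\ell$. The budget bound follows from $2H\Lambda(\delta)\le T(1+\mathrm{Ent}/\ell)$, $\Lambda(\delta)\ge\ell$ and (18). ∎

### Proof of Corollary 6

Here $H=h\sum_ii^{-p}$. For $p\le1$, we have $H\sim hC_p$ and $w\to0$. For $p>1$, we have $H=\Theta_p(h)$.

Put $a_k=(h4^{-k})^{1/p}$. Group $k$ consists of the integers in $(a_k,4^{1/p}a_k]\cap[2,K]$, so
$$W_k\le\frac{4^{1/p}a_k^{1-p}}{\sum_ii^{-p}}.$$
Every nonempty group has $2\cdot4^{-1/p}\le a_k<K$.

For $p<1$, this gives $W_k=O_p((a_k/K)^{1-p})$. For $p>1$, it gives $W_k=O_p(a_k^{1-p})$. In both cases the weights are bounded by a geometric sequence starting at one end of the range, so $\mathrm{Ent}=O_p(1)$.

For $p=1$, it gives $W_k\le C/\log K$. Together with (18), this shows that $\mathrm{Ent}=\log\log K+O(1)$. Substituting these estimates into Theorem 4 gives the three rows of Table II. ∎

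### Proof of Theorem 7

The upper bound is Proposition 3. For the lower bound, assume $d_K<1$. Redefine $\mathbb P_a$ using $\{-1,1\}$-valued observations of mean $-a$, and let $V'$ be the corresponding value of (3). For $0\le a\le d_K$, the relative entropy of one observation under $\mathbb P_a$ with respect to $\mathbb P_0$ is
$$\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)}\le\frac{\kappa a^2}2,\qquad\kappa=1+d_K^2\le2 .$$

Step 2 of the proof of Theorem 4 uses the Gaussian law in two places. In (14), Wald's identity for the log-likelihood ratio now gives the same inequality with $\kappa v_i$ in place of $v_i$. In Pinsker's inequality, $2^{-m}$ becomes $\sqrt\kappa\,2^{-m}$. Hence
$$\kappa v+\tfrac12\log(1+2v)\ge L-\log(1+\mathrm{Ent})-C .$$
Since $\kappa\to1$ and $L\to\infty$, we get $V'\ge(2-o(1))HL$.

Step 4 uses the law of the observations only through Lemma 8, which holds for sub-Gaussian increments. With $\{-1,1\}$-valued simulated arms, it proves (17) for $V'$. Taking $\epsilon=w^{1/6}$ gives $T\ge(2-o(1))HL$. Finally, $L\sim\Lambda(\delta)$ because $\delta\to0$. ∎
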